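\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\ka}{\kappa}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}

\title{A direct proof of the saddlepoint approximations for permutation tests in complete block designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the saddlepoint approximations of Samonenko and Robinson for their permutation test statistic in a complete block design with $b$ blocks. We add a very small normal vector to the treatment means and find the resulting density by one Fourier inversion. This shows that the tail probability is a chi-squared tail times an explicit factor, with relative error of order $1/b$, and both the Lugannani--Rice and the Barndorff-Nielsen forms follow. No theorem on Edgeworth or saddlepoint expansions is assumed. Finally, we give brief proofs of the results on the admissible domain of the statistic and on its boundary.
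\end{abstract}

\section{Introduction}\label{sec1}

Saddlepoint approximations for means go back to Daniels (1954), and Robinson (1982) developed them for permutation tests. Samonenko and Robinson (2015) proposed a likelihood ratio like statistic $\La$ for comparing $k$ treatments in $b$ complete blocks. They identified the region where its saddlepoint equation can be solved and evaluated $\La$ on the boundary of that region. Their main result gives two approximations, with relative error $O(1/b)$, to the permutation tail probabilities of $\La$ at all levels below $\log k-\ep$.

The difficulty is that the permutation distribution has no density. Samonenko and Robinson deal with this by appealing to Theorems 1 and 2 of Kolassa and Robinson (2011). The first of these rests on the multivariate Edgeworth expansion with explicit remainder of Robinson, H\"oglund, Holst and Quine (1990). That expansion is applied on each cube of a grid of mesh $1/b$, and the errors are summed over overlapping enlargements of the cubes. The second takes one of the two approximations from Robinson, Ronchetti and Young (2003) and gets the other by a further change of variable. We know of no other route to the result. The more recent theorem of Niu, Ray Choudhury and Katsevich (2024) needs no smoothness condition, but it is one-dimensional and gives no rate.

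We replace this chain by a self-contained argument. A normal perturbation of size $b^{-5/2}$ is large enough to give the treatment means a density of saddlepoint form, and small enough to change the tail probability only by a factor $1+O(1/b)$. Since a density is real, we may take real parts in the inversion integral, and the skewness then enters only through its square. So we need neither Edgeworth polynomials nor a grid. Integration in polar coordinates gives one product formula for the tail, and the two approximations follow from it by a single estimate for the hazard rate of the chi distribution.

The ingredients are classical, and our contribution is to show that they suffice. Exponential tilting is as in Cram\'er (1938). Smoothing by a normal variable goes back to Lyapunov, and the symmetrization bound for characteristic functions is the usual one from the Berry--Esseen theorem; see Petrov (1975). The polar coordinates and the estimates in our Lemma~\ref{lemG} are those of Robinson, Ronchetti and Young (2003), who built on Barndorff-Nielsen and Cox (1984). Woodroofe (1978) showed in parametric problems that the chi-squared tail is correct up to a factor in the large deviation range. The results on the domain are instances of the theory of exponential families with finite support, for which see Barndorff-Nielsen (1978), Brown (1986) and Mat\'u\v{s} (2007), and our proofs of them specialize standard arguments of that theory.

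Section~\ref{sec2} sets out the notation. Section~\ref{sec3} states the three theorems on the domain and Section~\ref{sec4} states the main theorem, all numbered as in Samonenko and Robinson (2015). The main theorem is proved in Section~\ref{sec5} and the other three in Section~\ref{sec6}. These last two sections are independent of each other.

\section{The statistic $\La$ and its admissible domain}\label{sec2}

Fix $k\ge2$ and put $d=k-1$. Let $A=(a_{ij})\ne0$ be the $b\times k$ matrix of observations, with each row centered to have sum zero and sorted into nondecreasing order. For a permutation $\sigma$ of $\{1,\ldots,k\}$, write $a_{i\sigma}=(a_{i\sigma(1)},\ldots,a_{i\sigma(d)})^T$. Probabilities are conditional on $A$ throughout. Under the null hypothesis the first $d$ treatment means form the vector $\bar X=b^{-1}\sum_iX_i$, where $X_i=a_{i\sigma_i}$ for independent uniform permutations $\sigma_i$. The test statistic is $\La(\bar X)$, where
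\begin{equation}\label{def}
\ka(t)=\frac1b\sum_{i=1}^b\log\frac1{k!}\sum_\sigma e^{t^Ta_{i\sigma}},
\qquad
\La(x)=\sup_{t\in\R^d}\{t^Tx-\ka(t)\}.
\end{equation}
As $\E X_i=0$, both functions are nonnegative and vanish at the origin. Also $\La$ is convex and lower semicontinuous. The admissible domain $\Omega$ consists of the points $x$ at which the supremum is attained.

Let $\E_t$ denote expectation under the law with density $e^{b(t^T\bar X-\ka(t))}$ relative to $\PP$. Under this law the $X_i$ remain independent, with average mean $\ka'(t)$ and average covariance matrix $V_t=\ka''(t)$. If $n\in\R^d$ has $n_j\ne0$, then $n^T\bar X$ is not constant, as we see by exchanging two unequal entries of a row between positions $j$ and $k$. So $V_t$ is positive definite, $\Omega$ is open, and $\ka'$ is a diffeomorphism of $\R^d$ onto $\Omega$. Writing $t_x$ for the solution of $\ka'(t)=x$, we have
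\begin{equation}\label{dual}
\La(x)=t_x^Tx-\ka(t_x),\qquad \La'(x)=t_x,\qquad \La''(x)=V_{t_x}^{-1}\qquad(x\in\Omega).
\end{equation}

\section{Properties of $\La$}\label{sec3}

Let $\bar A_1,\ldots,\bar A_k$ be the column means of $A$, and let $\mathcal P$ be the convex hull of the points $\bar A_\sigma=b^{-1}\sum_ia_{i\sigma}$. Call $A$ \emph{untied} if the entries within each row are distinct.

\begin{theorem}\label{th1}
$\Omega=\operatorname{int}\mathcal P$, and $\La=\infty$ outside $\mathcal P$.
\end{theorem}

\begin{theorem}\label{th2}
$\La\le\log k!$ on $\mathcal P$. If $A$ is untied, equality holds at every vertex.
\end{theorem}

To describe the boundary, put $x_k=-(x_1+\cdots+x_d)$. For a $b\times m$ matrix $B$ and $y\in\R^m$ with $\sum_jy_j=b^{-1}\sum_{i,j}B_{ij}$, define
\begin{equation}\label{LaB}
\La_B(y)=\sup_{\tau\in\R^m}\Bigl\{\tau^Ty-\frac1b\sum_{i=1}^b\log\frac1{m!}\sum_\sigma e^{\sum_j\tau_jB_{i\sigma(j)}}\Bigr\},
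\end{equation}
where $\sigma$ runs over the permutations of $\{1,\ldots,m\}$. Adding one constant to all the $\tau_j$ leaves the expression in braces unchanged. So any one $\tau_j$ may be set to zero, and $\La_B$ is the statistic (\ref{def}) for a design with $m$ treatments.

\begin{theorem}\label{th3}
A point $x\in\mathcal P$ is on the boundary of $\mathcal P$ if and only if
\begin{equation}\label{face}
\sum_{j\in J}x_j=\sum_{j=1}^l\bar A_j
\end{equation}
for some $J\subset\{1,\ldots,k\}$ of size $l$, $1\le l\le k-1$. In that case, if $A$ is untied,
\[
\La(x)=\La_{B_1}\bigl((x_j)_{j\in J}\bigr)+\La_{B_2}\bigl((x_j)_{j\notin J}\bigr)+\log\binom kl,
\]
where $B_1$ consists of the first $l$ columns of $A$ and $B_2$ of the others.
\end{theorem}

\begin{remark}
The cases $k\notin J$ and $k\in J$ are the two families of boundary equations in Samonenko and Robinson (2015). The absence of ties is tacit there, and the stated values require it: with $k=2$ and exactly one zero row, the value at a vertex is $(1-1/b)\log2$. Formula (\ref{faceformula}) below covers tied rows as well. For untied $A$, Theorem~\ref{th3} gives $\La\ge\log k$ on the boundary, which explains the range of levels in the next section.
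\end{remark}

\section{Saddlepoint approximations for the tail of $\La$}\label{sec4}

Let $b\to\infty$, with $A$ depending on $b$. We use $c$ and $C$ for positive constants free of $b$, $\|\cdot\|$ for the Euclidean norm and $|V|$ for the determinant of a matrix $V$. Put
\begin{align*}
\eta_j(t)&=\frac1b\sum_{i=1}^b\E_t\|V_t^{-1/2}(X_i-\E_tX_i)\|^j,\\
q_t(T)&=\sup\Bigl\{\bigl|\E_te^{\ii b\xi^T\bar X}\bigr|:\ \|V_t^{1/2}\xi\|>\frac{3}{4\eta_3(t)},\ \max_j|\xi_j|<T\Bigr\}.
\end{align*}
The conditions of Kolassa and Robinson (2011), which Samonenko and Robinson assume, are as follows.
\begin{itemize}
\item[(A1)] $\Theta$ is a fixed compact subset of $\R^d$ with $0$ in its interior.
\item[(A2)] $|V_t|>c$ for $t\in\Theta$.
\item[(A3)] $\eta_j(t)<C$ for $j=1,\ldots,5$ and $t\in\Theta$.
\item[(A4)] $b^{2d+2}q_t(b^2)<C$ for $t\in\Theta$.
\end{itemize}
Fix $0<\ep<\log k$ and write
\[
L=\log k-\ep,\qquad v_0=\sqrt{2L},\qquad K=\{x:\La(x)\le L\}.
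\]
As in Kolassa and Robinson (2011), whose argument takes place in $\ka'(\Theta)$, the set $\Theta$ is understood to contain the saddlepoints at which the approximation is evaluated. That is, $K\subset\ka'(\Theta)$.

Let $S_d$ be the unit sphere of $\R^d$, with area $\omega=2\pi^{d/2}/\Gamma(d/2)$; for $d=1$ we use counting measure on $\{-1,1\}$. For $s\in S_d$ and $0<u\le v_0$, let $x=rV_0^{1/2}s$ be the point with $r>0$ and $\La(x)=u^2/2$, and set
\begin{equation}\label{delta}
\delta(u,s)=\frac{|V_0|^{1/2}|V_{t_x}|^{-1/2}\,r^{d-1}}{\omega\,u^{d-2}\,s^TV_0^{1/2}t_x},
\qquad G(u)=\int_{S_d}\delta(u,s)\,ds.
\end{equation}
Finally, let $Q_d(z)=\PP(\chi_d^2\ge z)$, $c_b=b^{d/2}/\{2^{d/2-1}\Gamma(d/2)\}$ and $u^*=u-\log G(u)/(bu)$.

\begin{theorem}\label{th4}
Under \textup{(A1)--(A4)}, uniformly for $u>0$ with $u^2/2\le\log k-\ep$,
\begin{align}
\PP(\La(\bar X)\ge u^2/2)
&=G(u)\,Q_d(bu^2)\{1+O(1/b)\}\label{prod}\\
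&=Q_d(bu^2)\{1+O(1/b)\}+\frac{c_b}{b}u^de^{-bu^2/2}\,\frac{G(u)-1}{u^2}\label{LR}\\
&=Q_d(bu^{*2})\{1+O(1/b)\}.\label{BN}
\end{align}
\end{theorem}

Formulas (\ref{LR}) and (\ref{BN}) are the Lugannani--Rice and Barndorff-Nielsen forms of Samonenko and Robinson (2015).

\begin{remark}
We have corrected two misprints in (A4). Kolassa and Robinson print the argument of $q_t$ as $b^{-2}$, which makes the range of $\xi$ empty for large $b$, whereas their proof takes $T$ of order at least $b^2$. Any constant multiple of $b^2$ would serve below. They also print $e^{\ka(t+\ii\xi)-\ka(t)}$ for the characteristic function, without the factor $b$ in the exponent. Taken literally, that would only strengthen the hypothesis.
\end{remark}

\section{Proof of the theorem of Section~\ref{sec4}}\label{sec5}

\subsection{Preliminary bounds}

We first check that the conditions bound the scale of the data. Every value of $X_i$ has probability at least $1/k!$, so $t^TX_i\le\log(k!\,\E e^{t^TX_i})$. Averaging over $i$ and applying $\E_t$ gives $t^T\ka'(t)-\ka(t)\le\log k!$. Let $\Theta$ contain the ball of radius $\rho$ about $0$, take $s\in S_d$, and put $\nu(y)=s^TV_{ys}s$. On $[0,\rho]$, (A3) gives $|\nu'|\le C\nu^{3/2}$, so $\nu^{-1/2}$ has bounded derivative. (This is the self-concordance argument of Nesterov and Nemirovskii, 1994.) Hence
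\[
\log k!\ge\rho s^T\ka'(\rho s)-\ka(\rho s)=\int_0^\rho y\nu(y)\,dy\ge\int_0^\rho\frac{y\,dy}{(\nu(0)^{-1/2}+Cy)^2}.
\]
The last integral tends to infinity with $\nu(0)$, so $V_0\le CI$.

Let $m_i=\max_\sigma\|a_{i\sigma}\|$. Since $m_i^j\le k!\,\E\|X_i\|^j$, (A3) at $t=0$ now gives
\begin{equation}\label{mom}
\sum_im_i^j\le Cb\quad(1\le j\le5),\qquad \max_im_i\le Cb^{1/5}.
\end{equation}
The derivatives of $\ka$ of orders one to five are averages of cumulants, so they are bounded. With (A2), this gives $cI\le V_t\le CI$ on $\Theta$. By (\ref{dual}), the derivatives of $\La$ up to order five are bounded on the convex set $K$, and
\begin{equation}\label{quad}
cI\le\La''(x)\le CI,\qquad c\|x\|^2\le\La(x)\le C\|x\|^2\qquad(x\in K).
\end{equation}
Also $K$ is a compact subset of $\Omega$, so $\La=L$ on its boundary.

\subsection{Three lemmas}

Let $Z$ be a standard normal vector in $\R^d$, independent of $\bar X$, and let $f$ be the density of
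\[
W=\bar X+b^{-5/2}Z.
\]

\begin{lemma}\label{lemf}
Uniformly for $t\in\Theta$ and $x\in\R^d$,
\[
f(x)=\Bigl(\frac b{2\pi}\Bigr)^{d/2}|V_t|^{-1/2}e^{-b(t^Tx-\ka(t))}\bigl\{1+O\bigl(b^{-1}+b\|x-\ka'(t)\|^2\bigr)\bigr\}.
\]
\end{lemma}

\begin{proof}
Put $\Delta=x-\ka'(t)$, $U_i=\xi^T(X_i-\E_tX_i)$ and $\phi(\xi)=\prod_i\E_te^{\ii U_i}$. The function $e^{bt^Tx}f(x)$ is a finite linear combination of normal densities, and Fourier inversion gives
\begin{equation}\label{inv}
f(x)=\Bigl(\frac b{2\pi}\Bigr)^de^{-b(t^Tx-\ka(t))}
\int_{\R^d}\phi(\xi)\,e^{-\ii b\xi^T\Delta}\,e^{(t+\ii\xi)^T(t+\ii\xi)/(2b^3)}\,d\xi.
\end{equation}
As $f$ is real, only the real part of the integrand matters.

Suppose first that $\|\xi\|\le b^{-1/4}$. By (\ref{mom}), $|U_i|\le2m_i\|\xi\|\to0$ uniformly, so Taylor's theorem gives
$\log\E_te^{\ii U_i}=-\frac12\E_tU_i^2-\frac{\ii}6\E_tU_i^3+O(m_i^4\|\xi\|^4)$.
The integrand is therefore
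\[
\exp\bigl\{-\tfrac12b\,\xi^TV_t\xi-\ii\psi+O(b\|\xi\|^4+b^{-3})\bigr\},
\qquad \psi=b\xi^T\Delta+\tfrac16\sum_i\E_tU_i^3.
\]
Here $b\|\xi\|^4\le1$ and $\cos\psi=1+O(\psi^2)$, so its real part is
\[
e^{-b\xi^TV_t\xi/2}\bigl\{1+O\bigl(b^2\|\xi\|^2\|\Delta\|^2+b^2\|\xi\|^6+b\|\xi\|^4+b^{-3}\bigr)\bigr\}.
\]
The integral of this over $\|\xi\|\le b^{-1/4}$ is $(2\pi/b)^{d/2}|V_t|^{-1/2}\{1+O(b\|\Delta\|^2+b^{-1})\}$.

It remains to show that $\|\xi\|>b^{-1/4}$ contributes $O(b^{-d/2-1})$. The integrand has modulus at most $C|\phi(\xi)|e^{-\|\xi\|^2/(2b^3)}$. If $U_i'$ is an independent copy of $U_i$, then
$\E_t|U_i-U_i'|^3\le\E_t(U_i-U_i')^2(|U_i|+|U_i'|)\le4\E_t|U_i|^3$, and so
\[
|\E_te^{\ii U_i}|^2=\E_t\cos(U_i-U_i')\le1-\E_tU_i^2+\tfrac23\E_t|U_i|^3.
\]
With $y=\|V_t^{1/2}\xi\|$, it follows that $|\phi(\xi)|^2\le\exp\{-by^2+\frac23b\eta_3(t)y^3\}$. For $y\le3/(4\eta_3(t))$ this is at most $e^{-by^2/2}$, so these $\xi$ contribute $O(e^{-c\sqrt b})$. By (A4), the other $\xi$ with $\|\xi\|<b^2$ contribute $O(b^{-2d-2}b^{3d/2})=O(b^{-d/2-2})$. Those with $\|\xi\|\ge b^2$ contribute $O(b^{3d/2}e^{-b/4})$.
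\end{proof}

\begin{lemma}\label{lemG}
For $0<v\le v_0$ we have $c\le G(v)\le C$, $G'(v)=O(v)$ and $G(v)=1+O(v^2)$.
\end{lemma}

\begin{proof}
Fix $s$, and let $r$ take all values, of either sign, for which $x=rV_0^{1/2}s\in K$. Put $\lambda(r)=\La(x)$. The signed square root of $2\lambda(r)$ is
\[
v=rp(r),\qquad p(r)=\Bigl\{2\int_0^1(1-\theta)\lambda''(\theta r)\,d\theta\Bigr\}^{1/2}.
\]
By the preliminary bounds, $c\le p\le C$, $p$ has three bounded derivatives, and $dv/dr=\lambda'(r)/v$ lies between $c$ and $C$. So $r$ is a function of $v\in[-v_0,v_0]$ with three bounded derivatives. As $\lambda'(r)=s^TV_0^{1/2}t_x$, (\ref{delta}) reads
\[
\delta(v,s)=\omega^{-1}|V_0\La''(x)|^{1/2}\,p(r)^{1-d}\,\frac{dr}{dv}.
\]
The right side is defined on all of $[-v_0,v_0]$, lies between $c$ and $C$, and has two bounded derivatives in $v$. It equals $1/\omega$ at $v=0$, since $p(0)=1$, and it is unchanged when $(v,s)$ is replaced by $(-v,-s)$. Thus $G$ extends to an even function with $G(0)=1$ and bounded second derivative.
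\end{proof}

Let $\chi\ge0$ be the square root of a $\chi^2_d$ variable. Write $g$ for its density and $H(w)=g(w)/Q_d(w^2)$ for its hazard rate.

\begin{lemma}\label{lemchi}
Uniformly for $w>0$, $\E(\chi^2-w^2\mid\chi\ge w)=O(1)$ and $H(w)=w+O(1/w)$.
\end{lemma}

\begin{proof}
For $w\le1$ the conditional mean is at most $d/Q_d(1)$. For $w\ge1$ the conditional density of $\chi^2-w^2$ is proportional to $(1+y/w^2)^{d/2-1}e^{-y/2}$, $y>0$. The first factor lies between $(1+y)^{-1/2}$ and $(1+y)^{d/2}$, so the mean is again bounded. Integrating $(yg(y))'=(d-y^2)g(y)$ over $(w,\infty)$ gives $wH(w)=\E(\chi^2\mid\chi\ge w)-d=w^2+O(1)$.
\end{proof}

In particular, with $w=\sqrt b\,u$,
\begin{equation}\label{mills}
\frac{c_b}bu^{d-2}e^{-bu^2/2}=\frac{g(w)}w=Q_d(w^2)\{1+O(w^{-2})\},
\end{equation}
and, treating $w\le1$ and $w>1$ separately,
\begin{equation}\label{lower}
Q_d(w^2)\ge c(1+w)^{d-2}e^{-w^2/2}.
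\end{equation}

\subsection{The tail probability}

\begin{proof}[Proof of Theorem~\ref{th4}]
Put $w=\sqrt b\,u$ and $R=\chi/\sqrt b$. The density of $R$ is $c_bv^{d-1}e^{-bv^2/2}$, and $c_b=\omega(b/2\pi)^{d/2}$.

\emph{The tail of $\La(W)$.} We integrate $f$ in the coordinates $x=rV_0^{1/2}s$, in which $dx=|V_0|^{1/2}r^{d-1}\,dr\,ds$. Inside $K$, use Lemma~\ref{lemf} with $t=t_x$ and substitute $v=\sqrt{2\La(x)}$. Since $v\,dv=s^TV_0^{1/2}t_x\,dr$, the definition (\ref{delta}) gives
\[
\PP(u^2/2\le\La(W)\le L)=\E[G(R);\,u\le R\le v_0]\,\{1+O(1/b)\}.
\]
Outside $K$, keep $t$ equal to the saddlepoint at the point $r_0V_0^{1/2}s$ where the ray leaves $K$. At $r=r_0+y$ we then have $t^Tx-\ka(t)=L+\gamma y$, where $\gamma=s^TV_0^{1/2}t$, and $\|x-\ka'(t)\|\le Cy$. By (\ref{quad}), $r_0$ and $\gamma$ lie between $c$ and $C$, so
\[
\int_0^\infty e^{-b\gamma y}(r_0+y)^{d-1}\{1+O(b^{-1}+by^2)\}\,dy=\frac{r_0^{d-1}}{b\gamma}\{1+O(1/b)\}.
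\]
Lemma~\ref{lemf}, (\ref{delta}) and (\ref{mills}) now give
\[
\PP(\La(W)>L)=\frac{c_b}bv_0^{d-2}e^{-bL}G(v_0)\{1+O(1/b)\}=G(v_0)\PP(R>v_0)\{1+O(1/b)\}.
\]
The two parts add up to $\E[G(\min(R,v_0));R\ge u]\{1+O(1/b)\}$. On $R\ge u$, Lemma~\ref{lemG} gives $|G(\min(R,v_0))-G(u)|\le C(R^2-u^2)=C(\chi^2-w^2)/b$. So, by Lemma~\ref{lemchi},
\begin{equation}\label{tailW}
\PP(\La(W)\ge u^2/2)=G(u)Q_d(w^2)\{1+O(1/b)\}.
\end{equation}

\emph{Removing the perturbation.} Let $\beta=2\sqrt{L+1}\,b^{-2}$. By Markov's inequality and (\ref{lower}),
\[
\PP(\|W-\bar X\|>\beta)\le e^{-b(L+1)}\E e^{\|Z\|^2/4}=O(Q_d(w^2)/b).
\]
Suppose that $\|W-\bar X\|\le\beta$ and that just one of $\La(W)$ and $\La(\bar X)$ is at least $u^2/2$. Then $W$ belongs to the set $N$ of points within $\beta$ of the boundary of $K_u=\{x:\La(x)\le u^2/2\}$. Lemma~\ref{lemf}, with $t$ the saddlepoint at a nearest boundary point, gives $f\le Cb^{d/2}e^{-w^2/2}$ on $N$.

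By (\ref{quad}), the convex set $K_u$ lies between the balls of radii $cu$ and $Cu$ about $0$. So, with $\alpha=\beta/(cu)$, the set $N$ lies in $(1+\alpha)K_u$ and misses the interior of $(1-\alpha)_+K_u$. Its volume is thus at most $Cu^d\alpha(1+\alpha)^{d-1}\le C\beta(u+\beta)^{d-1}$. Using (\ref{lower}) and $w\le v_0\sqrt b$, we get
\[
\PP(W\in N)\le Cb^{-3/2}(1+w)^{d-1}e^{-w^2/2}\le Cb^{-3/2}(1+w)Q_d(w^2)=O(Q_d(w^2)/b).
\]
As $G\ge c$, we may replace $W$ by $\bar X$ in (\ref{tailW}). This proves (\ref{prod}).

\emph{The two forms.} Since $G(u)-1=O(u^2)=O(w^2/b)$, (\ref{mills}) shows that the last term of (\ref{LR}) is $Q_d(w^2)\{G(u)-1+O(1/b)\}$. So (\ref{LR}) follows from (\ref{prod}). Similarly $\log G(u)=O(w^2/b)$, so $w^*=\sqrt b\,u^*=w-\log G(u)/w$ equals $w\{1+O(1/b)\}$. By Lemma~\ref{lemchi},
\[
\log\frac{Q_d(w^{*2})}{Q_d(w^2)}=\int_{w^*}^wH(y)\,dy=\frac{w^2-w^{*2}}2+O(1/b)=\log G(u)+O(1/b),
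\]
and (\ref{BN}) also follows from (\ref{prod}).
\end{proof}

\section{Proofs of the theorems of Section~\ref{sec3}}\label{sec6}

Let $h_i(t)=\max_\sigma t^Ta_{i\sigma}$ and $h=b^{-1}\sum_ih_i$. The rows of $A$ are sorted, so a permutation ordered like $(t_1,\ldots,t_d,0)$ attains all $b$ maxima at once. Hence $h(t)=\max_{x\in\mathcal P}t^Tx$. Comparing each inner sum in (\ref{def}) with its largest term gives
\begin{equation}\label{sand}
t^Tx-h(t)\le t^Tx-\ka(t)\le t^Tx-h(t)+\log k!.
\end{equation}

Now suppose that $n^Tx=h(n)$. Replacing $t$ by $t+yn$ in (\ref{def}) shows that, for every real $y$,
\[
\La(x)=\sup_t\Bigl\{t^Tx-\frac1b\sum_{i=1}^b\log\frac1{k!}\sum_\sigma e^{t^Ta_{i\sigma}-y(h_i(n)-n^Ta_{i\sigma})}\Bigr\}.
\]
The expression in braces is nondecreasing in $y$. Taking the supremum over $y$ and exchanging the two suprema, we obtain
\begin{equation}\label{faceformula}
\La(x)=\sup_t\Bigl\{t^Tx-\frac1b\sum_{i=1}^b\log\frac1{k!}\sum_{\sigma:\,n^Ta_{i\sigma}=h_i(n)}e^{t^Ta_{i\sigma}}\Bigr\}.
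\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
If $\mathcal P$ contains the ball of radius $\rho>0$ about $x$, then $t^Tx-h(t)\le-\rho\|t\|$. By (\ref{sand}), $t^Tx-\ka(t)\to-\infty$ as $\|t\|\to\infty$, so $x\in\Omega$. Conversely, let $x=\ka'(t)=\E_t\bar X$. For each $n\ne0$ the variable $n^T\bar X$ is nonconstant and at most $h(n)$, so $n^Tx<h(n)$. Thus $x$ is interior to $\mathcal P$. If $x\notin\mathcal P$, the left side of (\ref{sand}) is unbounded above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The inequality is immediate from (\ref{sand}). At $x=\bar A_\sigma$, take $n_j=\sigma(j)-\sigma(k)$. For untied $A$, only $\sigma$ remains in each inner sum of (\ref{faceformula}), and the expression in braces equals $\log k!$ for every $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
If $x$ is a boundary point, then $n^Tx=h(n)$ for some $n\ne0$. Put $n_k=0$ and order the indices so that $n_{j_1}\le\cdots\le n_{j_k}$. Summation by parts gives
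\[
0=h(n)-n^Tx=\sum_{l=1}^{k-1}(n_{j_{l+1}}-n_{j_l})\sum_{m=1}^l(x_{j_m}-\bar A_m).
\]
Each inner sum is nonnegative at the vertices, and so on $\mathcal P$. At least one coefficient is positive, so one inner sum vanishes, which is (\ref{face}).

Conversely, suppose that (\ref{face}) holds, and take $n_j=\mathbf 1(k\in J)-\mathbf 1(j\in J)$. Then $n\ne0$ and $n^Tx=-\sum_{j\in J}x_j=h(n)$, so $x$ is a boundary point. For untied $A$, the permutations remaining in (\ref{faceformula}) are those with $\sigma(J)=\{1,\ldots,l\}$. Each inner sum is then the product of a sum over arrangements of the first $l$ entries in $J$ and a sum over arrangements of the other entries outside $J$. Put $t_k=0$ and write $k!=\binom kl\,l!\,(k-l)!$. The expression in braces becomes $\log\binom kl$ plus the expressions in (\ref{LaB}) for $B_1$ and $B_2$, evaluated at $(t_j)_{j\in J}$ and $(t_j)_{j\notin J}$. These may be maximized separately, and the restriction $t_k=0$ affects neither supremum.
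\end{proof}

\section*{References}
\begingroup
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley, New York.
\item Barndorff-Nielsen, O. E. and Cox, D. R. (1984). Bartlett adjustments to the likelihood ratio statistic and the distribution of the maximum likelihood estimator. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{46} 483--495.
\item Brown, L. D. (1986). \emph{Fundamentals of Statistical Exponential Families}. IMS Lecture Notes--Monograph Series \textbf{9}.
\item Cram\'er, H. (1938). Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \emph{Actualit\'es Sci. Indust.} \textbf{736} 5--23.
\item Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} \textbf{25} 631--650.
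\item Kolassa, J. and Robinson, J. (2011). Saddlepoint approximations for likelihood ratio like statistics with applications to permutation tests. \emph{Ann. Statist.} \textbf{39} 3357--3368.
\item Mat\'u\v{s}, F. (2007). Optimality conditions for maximizers of the information divergence from an exponential family. \emph{Kybernetika} \textbf{43} 731--746.
\item Nesterov, Y. and Nemirovskii, A. (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, Philadelphia.
\item Niu, Z., Ray Choudhury, J. and Katsevich, E. (2024). The saddlepoint approximation for averages of conditionally independent random variables. arXiv:2407.08915.
\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer, New York.
\item Robinson, J. (1982). Saddlepoint approximations for permutation tests and confidence intervals. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{44} 91--101.
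\item Robinson, J., H\"oglund, T., Holst, L. and Quine, M. P. (1990). On approximating probabilities for small and large deviations in $\R^d$. \emph{Ann. Probab.} \textbf{18} 727--753.
\item Robinson, J., Ronchetti, E. and Young, G. A. (2003). Saddlepoint approximations and tests based on multivariate $M$-estimates. \emph{Ann. Statist.} \textbf{31} 1154--1169.
\item Samonenko, I. and Robinson, J. (2015). A new permutation test statistic for complete block designs. \emph{Ann. Statist.} \textbf{43} 90--101.
\item Woodroofe, M. (1978). Large deviations of likelihood ratio statistics with applications to sequential testing. \emph{Ann. Statist.} \textbf{6} 72--84.
\end{list}
\endgroup

\end{document}
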